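\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\LD}{\mathcal{L}_D}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\title{A Short Proof of the Verification Theorem\\
for Two-Player Zero-Sum Hybrid Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Leudo and Sanfelice for
zero-sum games whose state both flows and jumps. The theorem starts from a
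classical solution $V$ of the hybrid Hamilton--Jacobi--Bellman--Isaacs equations
that matches the terminal cost, and shows that a feedback attaining the extrema
in these equations is a saddle-point equilibrium with cost $V$. Our proof follows
one quantity, the cost paid so far plus $V$, which is monotone in hybrid time as
soon as one player uses that feedback. It needs neither auxiliary results nor
uniqueness of solutions. The printed theorem requires two provisos. First, $V$ must
be continuous up to the ends of flow intervals, which is automatic when the flow
set has a closed projection. Second, to identify $V$ with the min-max value, the
feedback must be permissible and generate a feasible solution, and the value must
exist; we give a sufficient condition for its existence. Counterexamples show that
neither proviso can be dropped.
\end{abstract}

\section{Introduction}

\subsection{Background}

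In a zero-sum dynamic game, two players steer one state, and one of them minimizes
a cost that the other maximizes. A verification theorem certifies a pair of
strategies through pointwise conditions on a function of the state, so that no
trajectory has to be computed. For differential and difference equations, such
theorems are classical \cite{Isaacs,BasarOlsder}.

Games that mix continuous and discrete evolution have been studied through hybrid
automata \cite{Tomlin}, through logic \cite{Platzer}, and through the hybrid
equations of \cite{GST}. In the last setting, Ferrante and Sanfelice gave
conditions for evaluating a cost \cite{FScost} and for optimality with one player
\cite{FSopt}. Leudo and Sanfelice treated two players, first over an infinite
horizon \cite{LSconf} and then with a possibly empty terminal set \cite{LS}. Their
main result, \cite[Theorem~4.1]{LS}, is the subject of this paper.

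The proof in \cite{LS} is the only one we know in this generality. It rests on a
proposition that sums the increments of a function $V$ over flows and over jumps
separately, solves the two sums for values of $V$, and substitutes one into the
other. The proposition and its sign variants are then applied to three families of
solutions, and the resulting bounds are compared.

\subsection{Contribution}

We consider the system
\begin{equation}\label{eq:H}
\HS\quad
\begin{cases}
\dot x=F(x,u_C) & (x,u_C)\in C,\\
x^+=G(x,u_D) & (x,u_D)\in D,
\end{cases}
\end{equation}
with state $x\in\R^n$ and inputs $u_C=(u_{C1},u_{C2})\in\R^{m_C}$ and
$u_D=(u_{D1},u_{D2})\in\R^{m_D}$. Player $P_i$ chooses $(u_{Ci},u_{Di})$; $P_1$
minimizes and $P_2$ maximizes. The paper does the following.

\begin{itemize}
\item Section~\ref{sec:main} proves the verification theorem by showing that the
cost paid so far plus $V$ is monotone along a solution. One inequality for flows
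and one for jumps suffice. No sums are rearranged, the equilibrium solution needs
no separate treatment, and finite and infinite horizons are handled together.
\item The uniqueness assumption of \cite{LS} is not used, and the player who
deviates may use any input that gives a feasible solution.
\item Read literally, \cite[Theorem~4.1]{LS} fails in some degenerate cases, so
that wording cannot be proved. We assume that $V$ is continuous along flows, which
is automatic if the projection of $C$ is closed. For the assertion about the
value, we assume that the optimal feedback is permissible and generates a feasible
solution, and that the value exists. The proof in \cite{LS} relies on the
continuity and on the feasible solution without listing them as hypotheses.
Section~\ref{sec:ex} gives counterexamples.
\end{itemize}

The monotone quantity is not our invention. It is the classical device behind
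sufficient conditions in optimal control, stated explicitly by Miric\u{a}
\cite{Mir04} among others. What we add is the direct argument in hybrid time and
the corrected statement. Section~\ref{sec:lit} gives further credits.

\subsection{Notation}

We write $\N=\{0,1,\dots\}$, and $\overline S$ and $\inte S$ for the closure and
interior of a set $S$. The projection of a set of state-input pairs onto the state
space is denoted by $\Pi$. An expression such as $L_C(\phi,u_C)$ stands for the
function $(t,j)\mapsto L_C(\phi(t,j),u_C(t,j))$.

\section{Preliminaries}

\subsection{Hybrid Systems with Inputs}

We use the framework of \cite{GST,LS}. A \emph{hybrid time domain} is a set
$E\subset\R_{\ge0}\times\N$ such that, for every $(T,J)\in E$,
\[
E\cap\big([0,T]\times\{0,\dots,J\}\big)=\bigcup_{j=0}^{J}[t_j,t_{j+1}]\times\{j\}
\]
for some $0=t_0\le t_1\le\dots\le t_{J+1}=T$. It is totally ordered by $t+j$. Its
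\emph{flow intervals} are $I^j=\{t:(t,j)\in E\}$, and $(t,j)\in E$ is a \emph{jump
time} if $(t,j+1)\in E$. Limits and upper limits of functions on $E$ are taken
along this order. If $E$ has a last point, they equal the value at that point.

\begin{definition}[Solution pair]
A pair $(\phi,u)$, with $u=(u_C,u_D)$, defined on a hybrid time domain $\dom\phi$
is a solution to $\HS$ from $\phi(0,0)$ if the following hold.
\begin{itemize}
\item At $(0,0)$, either $(\phi,u_C)\in\overline C$ or $(\phi,u_D)\in D$.
\item On each $I^j$, the function $\phi(\cdot,j)$ is locally absolutely
continuous, and $u(\cdot,j)$ is measurable and locally essentially bounded. If
$\inte I^j\ne\emptyset$, then $(\phi,u_C)\in C$ on $\inte I^j$ and
$\dot\phi=F(\phi,u_C)$ almost everywhere on $I^j$.
\item At each jump time $(t,j)$, we have $(\phi,u_D)\in D$ and
$\phi(t,j+1)=G(\phi(t,j),u_D(t,j))$.
\end{itemize}
The solution is \emph{complete} if $\dom\phi$ is unbounded.
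\end{definition}

\subsection{Solutions under Feedback}

A \emph{feedback} for $P_i$ is a map $\gamma_i=(\gamma_{Ci},\gamma_{Di})$ from
states to input values of $P_i$. In a solution $(\phi,u)$, player $P_i$
\emph{follows} $\gamma_i$ if $u_{Ci}=\gamma_{Ci}(\phi)$ almost everywhere on each
flow interval and $u_{Di}=\gamma_{Di}(\phi)$ at each jump time. The pair
$\gamma=(\gamma_1,\gamma_2)$ \emph{generates} the solutions in which both players
follow it. There may be several of these, or none.

\section{Two-player Zero-sum Hybrid Games}

\subsection{Game Formulation}

The game is specified by $\HS$, a closed terminal set $X\subset\Pi(C)\cup\Pi(D)$,
stage costs $L_C,L_D\ge0$, a real-valued terminal cost $q$, and a set
$\K=\K_1\times\K_2$ of permissible feedback pairs.

\begin{definition}[Plays and the feasible set]
If $X\neq\emptyset$, a \emph{play} is a solution whose domain has a last point and
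whose state lies in $X$ at that point and at no earlier one. If $X=\emptyset$, a
play is a complete solution. The \emph{feasible set} $\M$ consists of the states
from which a play starts. A feedback pair is \emph{playable from $\xi$} if it
generates a play from $\xi$.
\end{definition}

The plays from $\xi$ are the feasible solutions, denoted by
$\mathcal S^X_{\HS}(\xi)$ in \cite{LS}. The cost paid by a play up to $(t,j)$ is
\[
R(t,j)=\sum_{i=0}^{j}\int_{I^i\cap[0,t]}L_C\big(\phi(s,i),u_C(s,i)\big)\,ds
+\sum_{i=0}^{j-1}L_D\big(\phi(t_{i+1},i),u_D(t_{i+1},i)\big),
\]
and its total cost is
\begin{equation}\label{eq:J}
\J(\phi,u)=\lim R+\limsup q(\phi).
\end{equation}
Like \cite{LS}, we take this cost to be defined: the integrands are measurable, and
\eqref{eq:J} is not of the form $\infty-\infty$. Infinite costs are allowed. If
solutions are unique for each input, \eqref{eq:J} is the cost $\J(\xi,u)$ of
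\cite{LS}.

\subsection{Equilibrium Solution Concept}

\begin{definition}[Feedback saddle-point equilibrium]\label{def:saddle}
A feedback pair $\kappa$ is a saddle-point equilibrium if, for every $\xi\in\M$ and
every play $(\phi^*,u^*)$ from $\xi$ generated by $\kappa$,
\[
\J(\phi,u)\le\J(\phi^*,u^*)\le\J(\phi',u')
\]
for all plays $(\phi,u)$ from $\xi$ in which $P_1$ follows $\kappa_1$ and all plays
$(\phi',u')$ from $\xi$ in which $P_2$ follows $\kappa_2$.
\end{definition}

The player who does not deviate keeps the feedback law, rather than the input
signal it produced along $\phi^*$. This is also the meaning used in the proof in
\cite{LS}; see Example~\ref{ex:frozen}. The inequalities are required from every
feasible state, however it was reached, so the definition includes the strong time
consistency asked for in \cite{LS}.

\subsection{Problem Statement}

For $\gamma\in\K$ playable from $\xi$, let $\J(\xi,\gamma)$ be the cost of the play
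it generates. If there are several, any fixed choice between the infimum and the
supremum of their costs will do. Set
\[
\J^+(\xi)=\inf_{\gamma_1}\sup_{\gamma_2}\J(\xi,\gamma),\qquad
\J^-(\xi)=\sup_{\gamma_2}\inf_{\gamma_1}\J(\xi,\gamma),
\]
over the pairs in $\K$ that are playable from $\xi$. Whenever two extrema are taken
over a set of pairs, the outer variable ranges over the elements that have a partner
in the set, and the inner variable ranges over those partners.

\begin{definition}[Value function]
The value at $\xi\in\M$ exists if $\J^+(\xi)=\J^-(\xi)$. The common number is
denoted by $\J^*(\xi)$.
\end{definition}

The definition of $\J^*$ in \cite{LS} presupposes this equality and is likewise
confined to $\M$. The problem is to find $\J^*$ and a saddle-point equilibrium.

\section{Hamilton--Jacobi--Bellman--Isaacs Equations}\label{sec:main}

Given $V:\R^n\to\R$, differentiable on a neighborhood of $\Pi(C)$, define
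\begin{align*}
\LC(x,u_C)&=L_C(x,u_C)+\langle\nabla V(x),F(x,u_C)\rangle,\\
\LD(x,u_D)&=L_D(x,u_D)+V(G(x,u_D)).
\end{align*}

\begin{theorem}[Verification; cf.\ {\cite[Theorem~4.1]{LS}}]\label{thm:main}
Suppose that $V:\R^n\to\R$ has the following properties.
\begin{enumerate}
\item[1)] $V$ is continuously differentiable on a neighborhood of $\Pi(C)$, and
\begin{align}
0&=\min_{u_{C1}}\max_{u_{C2}}\LC(x,u_C)=\max_{u_{C2}}\min_{u_{C1}}\LC(x,u_C)
&&\forall x\in\Pi(C)\cap\M,\label{eq:HC}\\
V(x)&=\min_{u_{D1}}\max_{u_{D2}}\LD(x,u_D)=\max_{u_{D2}}\min_{u_{D1}}\LD(x,u_D)
&&\forall x\in\Pi(D)\cap\M,\label{eq:HD}
\end{align}
where the inputs are constrained by $(x,u_C)\in C$ and $(x,u_D)\in D$.
\item[2)] Along every play, $\limsup V(\phi)=\limsup q(\phi)$.
\item[3)] Along every play, $t\mapsto V(\phi(t,j))$ is continuous on each $I^j$.
(This follows from item 1 if $\Pi(C)$ is closed.)
\end{enumerate}
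Let $\kappa$ be a feedback pair such that $\kappa_1$ attains the outer minima and
$\kappa_2$ attains the outer maxima in \eqref{eq:HC} and \eqref{eq:HD}. Then, for
every $\xi\in\M$:
\begin{enumerate}
\item[a)] A play from $\xi$ costs at most $V(\xi)$ if $P_1$ follows $\kappa_1$, and
at least $V(\xi)$ if $P_2$ follows $\kappa_2$. Hence every play from $\xi$ generated
by $\kappa$ costs exactly $V(\xi)$, and $\kappa$ is a saddle-point equilibrium.
\item[b)] If $\kappa\in\K$ is playable from $\xi$, then $\J^*(\xi)=V(\xi)$ whenever
the value exists. It does exist if, in addition, $(\kappa_1,\gamma_2)$ and
$(\gamma_1,\kappa_2)$ are playable from $\xi$ for all $\gamma\in\K$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part a).} Fix a play $(\phi,u)$ from $\xi$ and set
\[
W(t,j)=R(t,j)+V(\phi(t,j)).
\]
Since $R$ has a limit and \eqref{eq:J} is not $\infty-\infty$, item 2 gives
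\[
\J(\phi,u)=\limsup W,\qquad\text{while}\qquad W(0,0)=V(\xi).
\]
So it suffices to show that $W$ is nonincreasing if $P_1$ follows $\kappa_1$, and
nondecreasing if $P_2$ follows $\kappa_2$.

Suppose that $P_1$ follows $\kappa_1$. If $(t,j)$ is a jump time or
$t\in\inte I^j$, the remainder of the play, shifted to start at $(0,0)$, is again a
play. Thus $\phi(t,j)\in\M$, and item 1 applies there. Because $\kappa_1$ attains
the outer minima, $\LD(\phi,u_D)\le V(\phi)$ at jump times and $\LC(\phi,u_C)\le0$
almost everywhere during flows.

At a jump time, therefore,
\[
W(t,j+1)=R(t,j)+\LD\big(\phi(t,j),u_D(t,j)\big)\le W(t,j).
\]
For $a<b$ in $\inte I^j$, the arc $\phi([a,b],j)$ is a compact subset of $\Pi(C)$.
So $V(\phi(\cdot,j))$ is absolutely continuous on $[a,b]$, and the chain rule gives
\[
\int_a^bL_C(\phi,u_C)\,dt+V(\phi(b,j))
=V(\phi(a,j))+\int_a^b\LC(\phi,u_C)\,dt\le V(\phi(a,j)).
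\]
By item 3 and monotone convergence, the inequality between the outer expressions
extends to all $a<b$ in $I^j$. Adding $R(a,j)$ turns it into $W(b,j)\le W(a,j)$.
Only finitely many flow intervals and jumps lie between two points of $\dom\phi$,
so $W$ is nonincreasing.

If $P_2$ follows $\kappa_2$, which attains the outer maxima, the same lines hold
with every $\le$ replaced by $\ge$.

\medskip\noindent
\emph{Part b).} Since $\kappa$ is playable, $\kappa_1$ and $\kappa_2$ are allowed
outer choices, and a) gives
\[
\J^+(\xi)\le\sup_{\gamma_2}\J(\xi,(\kappa_1,\gamma_2))\le V(\xi)
\le\inf_{\gamma_1}\J(\xi,(\gamma_1,\kappa_2))\le\J^-(\xi).
\]
If the value exists, all five terms are equal. Under the additional assumption,
$\kappa_2$ and $\kappa_1$ are always allowed inner choices, so a) also gives
$\J^+(\xi)\ge V(\xi)\ge\J^-(\xi)$, and the value exists. \qed

\begin{remark}[Relation to the printed statement]
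Items 1 and 2 are the hypotheses on $V$ in \cite[Theorem~4.1]{LS}, and item 3 is
added. Our choice of $\kappa$ spells out the notation $\arg\min\max$ in the sense in
which the proof there uses it. The playability of $\kappa$ enters that proof when it
selects a feasible solution generated by $\kappa$. For $X=\emptyset$, the definition
of $\K$ in \cite{LS} requires maximal solutions under every permissible pair to be
complete. All playability conditions in b) then hold for $\kappa\in\K$, provided that
each permissible pair has a maximal solution from $\xi$.
\end{remark}

\begin{remark}[Stage costs of either sign]
The proof of a) concerns one play at a time, and it uses $L_C,L_D\ge0$ only for the
existence and convergence of sums and integrals. For stage costs of either sign, the
bounds in a) therefore hold for every play along which $L_C$ is integrable on compact
subintervals of each $I^j$, $R$ has a limit in $[-\infty,\infty]$, and \eqref{eq:J}
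is not $\infty-\infty$. One uses dominated convergence in place of monotone
convergence. This is relevant to the quadratic applications in \cite{LS}, where the
input of $P_2$ has a negative weight.
\end{remark}

\section{Examples}\label{sec:ex}

The following games explain the provisos and conventions in
Theorem~\ref{thm:main}. Each has a scalar state and unique solutions for each input,
and $\K$ consists of all feedback pairs.

\begin{example}[Item 3 cannot be dropped]
Let both inputs be fixed at zero, with $C=(0,1)\times\{0\}$, $D=\{1\}\times\{0\}$,
$F\equiv G\equiv1$, and $X=\{1\}$. Take $L_C=L_D=0$ and $q\equiv1$. Let $V(x)=0$ for
$x<1$ and $V(x)=1$ otherwise. The function $V$ is smooth on the open set $\Pi(C)$,
and items 1 and 2 hold. Yet the play from $1/2$ flows to $1$ and costs
$1\ne V(1/2)$.
\end{example}

\begin{example}[The optimal feedback must be playable]
Let $C=\emptyset$, $X=\{0\}$, and $q=V=0$. Jumps are allowed when $x,u_{D1}\in\{0,1\}$
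and $u_{D2}=0$, with $G(x,u_D)=u_{D1}$ and $L_D(x,u_D)=|1-u_{D1}|$. Items 1--3 hold,
and $\kappa_{D1}\equiv1$ keeps the state at $1$ forever. Every play from $1$ pays $1$
to reach $X$, so $\J^*(1)=1\ne V(1)$.
\end{example}

\begin{example}[The choice of $\kappa_2$ and the existence of the value]
Let $C=\emptyset$, $D=\{0,1,2\}\times\{0,1\}^2$, $X=\{0\}$, and $q=0$. Let $V(1)=1$
and $V=0$ elsewhere. The states $0$ and $2$ jump to themselves at no cost. The state
$1$ jumps to $0$, at the cost found in row $u_{D1}$ and column $u_{D2}$ of
\[
\begin{pmatrix}1&1\\2&0\end{pmatrix},
\]
with rows and columns numbered $0,1$. Items 1--3 hold, with $\kappa_D(1)=(0,0)$. The
input $(0,1)$ consists of the min-max row and a best reply to it, but $P_1$ gains by
changing rows. So it is not enough for $\kappa_2$ to attain the inner maximum.

Now let the input $(1,0)$ send the state $1$ to $2$ instead. Items 1--3 still hold,
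and $\kappa$ is playable from $1$. A pair that selects $(1,0)$ at that state is no
longer playable, and $\J^+(1)=0<1=\J^-(1)$. Thus the value need not exist without
some further assumption, such as the last one in b).
\end{example}

\begin{example}[Feedback laws cannot be replaced by signals]\label{ex:frozen}
Let $C=\emptyset$, $D=\{-1,0,1,2\}\times\{0,1\}^2$, $X=\{2\}$, and $q=V=0$. The state
$-1$ jumps to $u_{D2}$ at no cost. A state $x\in\{0,1\}$ jumps to $2$ at cost
$|x-u_{D1}|$, and $2$ jumps to itself at no cost. Items 1--3 hold, with
$\kappa_{D1}(x)=x$ on $\{0,1\}$, and the equilibrium play from $-1$ costs $0$. If
$P_1$ merely repeats the input signal of that play, $P_2$ raises the cost to $1$ by
changing its first move.
\end{example}

\section{Further Connections with the Literature}\label{sec:lit}

Adding the change of $V$ to the accumulated cost goes back to Carath\'eodory's method
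of equivalent problems \cite{Cara}, and it underlies the verification theorem of
Isaacs \cite{Isaacs}. Miric\u{a} takes the resulting monotonicity as the basic
property of value functions \cite{Mir04}. He also verifies feedback strategies in
differential games by reducing the game to two symmetric control problems
\cite{Mir08}, which correspond to the two halves of part a). For a recent
verification result for differential games, with explicit conditions that make all
permissible pairs playable, see Kunisch and Schr\"oder \cite{KS}.

In hybrid time, separate estimates for flows and jumps are the standard way to prove
Lyapunov theorems \cite[Chapter~3]{GST}, and they are used to evaluate costs in
\cite{FScost,FSopt}. Our two pointwise inequalities are the ones used in \cite{LS}.
The saving comes from reading them as the monotonicity of one function, whose initial
value is $V(\xi)$ and whose upper limit is the cost.

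The observation that the remainder of a play is a play is the usual first step of
dynamic programming. It is what allows \eqref{eq:HC} and \eqref{eq:HD} to be imposed
on $\M$ only. Invariance of the feasible set is also used in hybrid model predictive
control \cite{SA}.

\section{Conclusion}

The verification theorem for two-player zero-sum hybrid games follows from the
monotonicity of $R+V(\phi)$ along a single play. With $V$ continuous along flows,
this gives both saddle-point inequalities. If the optimal feedback is also
permissible and playable, it identifies the value wherever the value exists.
Conditions on the data $(C,F,D,G)$ that guarantee playability, or the existence of
$V$, are not addressed here.

\end{document}
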